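# Step-Size Limits of Distributed Riemannian Optimization on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with manifold-valued states can approach agreement by moving toward a tangent-space average of their neighbors. On a ball of radius $R$ in a Hadamard manifold with curvature in $[-1,0]$, existing guarantees require a step size of order $1/R$. We determine how far this requirement can be relaxed for fixed undirected networks as $R\to\infty$. In dimension three or more, the order $1/R$ is optimal in the worst case. For each small step size $\epsilon$, we construct a 3-manifold on which three fully connected agents, started from an open set of states in a ball of radius $O(1/\epsilon)$, never agree. On surfaces, and in any dimension under a fixed negative upper curvature bound, the step size can be raised to $(1-o(1))\ln R/(2R)$. With concave objectives and diminishing projected gradient steps, all agents then converge to a common maximizer. A periodic orbit of an exponentially large network shows that this larger bound, including its leading constant, is optimal on hyperbolic space.

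## I. Introduction

Distributed estimation and planning often require a team to agree on a point of a curved space. The ROAM method of Asgharivaskasi, Girke, and Atanasov [1] alternates a consensus step of fixed size $\epsilon$ with a diminishing step on each agent's objective. Under convexity assumptions, its guarantee holds for

$$
\epsilon<\frac1{2(1+\rho)},\tag{1}
$$

where $\rho$ measures how badly the sides of a geodesic quadrilateral fail to sum to zero. In negative curvature, $\rho$ can grow linearly with the radius of the domain, so (1) permits only weak mixing on large domains. Is this restriction a property of the algorithm or of its analysis?

The usual way to show that a gradient step is too large is to linearize at a minimizer. That argument cannot justify (1), because the linearization at consensus is the same as in Euclidean space. A counterexample must keep the agents apart forever, although each of them takes only short steps toward its neighbors.

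We show that three agents can be kept apart at a step size of order $1/\rho$. Thus (1) is optimal up to a constant factor. On hyperbolic space, however, (1) can be enlarged by a factor asymptotic to $2\ln\rho$, and by no more.

### A. Related Work

Tron, Afsari, and Vidal [2] analyze the consensus update as gradient descent and derive admissible steps from a Hessian bound. Shah [3] and [1] combine it with local objectives. Chen and Sun [4, Lemma 8] prove linear variance reduction on Hadamard manifolds. Sahinoglu and Shahrampour [5, Theorem III.2] extend this to positive curvature, and Nguyen and Uribe [6] obtain optimization rates with diminishing gradient steps. In our setting, the step sizes prescribed in [2] and [4]–[6] are all of order $1/R$. Exact Fréchet averaging [4], [7] needs no consensus step size, but solves an inner optimization problem in each round. We know of no earlier matching obstruction for the explicit update on fixed networks, and of no earlier guarantee of order $\ln R/R$.

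Several ingredients have precedents. Afsari, Tron, and Vidal [8] study center-of-mass computation by asking when a tangent-space average stays in a ball. Our positive result also starts from this question, and it ends with a standard quasi-Fejér argument, as in [9]. The exponential growth of hyperbolic circles, which we use in Theorem 2, also underlies the oracle lower bounds of [10], [11]. Our 3-manifold uses warped products [12] and gluing along totally geodesic boundaries, in the style of Gromov's graph manifolds [13]. The idea that oscillation can offset descent appears in the edge-of-stability analysis of Damian, Nichani, and Lee [14].

### B. Contributions

The table gives the largest step size that guarantees convergence on balls of radius $R$, as $R\to\infty$. All manifolds are Hadamard with curvature in $[-1,0]$.

| Class of manifolds | Worst-case threshold |
|---|---|
| Any fixed dimension $m\ge3$ | $\Theta(1/R)$ |
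| Surfaces | $(\ln R+O(\ln\ln R))/(2R)$ |
| Curvature at most $-a^2$, for fixed $a\in(0,1]$ | $(\ln R+O(\ln\ln R))/(2R)$ |

Hyperbolic space attains the last two rows. Sec. II defines the threshold, Sec. III gives the convergence guarantee, and Sec. IV presents the two obstructions. The proofs are in the appendices.

## II. Problem Statement

Let $\mathcal M$ be a Hadamard manifold, that is, a complete and simply connected manifold of nonpositive sectional curvature. We assume throughout that its curvature is at least $-1$. The compact domain required in [1] is taken to be a closed ball $B\subset\mathcal M$ of radius $R$. A boundary is needed because convex functions on a closed connected manifold are constant. The squared distance is convex on $B\times B$, as [1] assumes.

A *network* of $n$ agents is a symmetric, nonnegative, row-stochastic matrix $A$ whose graph is connected. With $\operatorname{Log}=\operatorname{Exp}^{-1}$, the algorithm is

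$$
\begin{aligned}
\tilde x^i_k&=\operatorname{Exp}_{x^i_k}\Big(2\epsilon\sum_jA_{ij}\operatorname{Log}_{x^i_k}x^j_k\Big),\\
x^i_{k+1}&=\Pi_B\operatorname{Exp}_{\tilde x^i_k}\big(\alpha_k\operatorname{grad}f^i(\tilde x^i_k)\big).
\end{aligned}\tag{2}
$$

Here $\Pi_B$ is the nearest-point projection. When it is inactive, as in both of our counterexamples, (2) is exactly Algorithm 1 of [1].

**Assumption 1.** Each $f^i$ is smooth on $\mathcal M$ and geodesically concave on $B$, with $\|\operatorname{grad}f^i\|\le C$ on $B$. The steps $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

**Definition 1.** A step size $\epsilon>0$ is *safe* for $(\mathcal M,R)$ if all agents converge to one common maximizer of $\sum_if^i$ on $B$. This must hold for every ball $B$ of radius $R$, every network, every initial state in $B^n$, and all data satisfying Assumption 1. Let $\epsilon^*(\mathcal M,R)$ be the supremum of the safe step sizes.

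Replacing $A$ by $(1-\lambda)I+\lambda A$ shows that any step smaller than a safe one is safe. A single unsafe step therefore bounds $\epsilon^*$ from above.

**Problem 1.** Determine the worst-case value of $\epsilon^*(\mathcal M,R)$ as $R\to\infty$.

To compare with (1), let $\mathcal T$ denote parallel transport along geodesics. Assumption 2 of [1] requires that, for all $p,q,r,s\in B$, the vector

$$
v=\operatorname{Log}_pq+\mathcal T_q^p\operatorname{Log}_qr-\operatorname{Log}_ps-\mathcal T_s^p\operatorname{Log}_sr
$$

satisfy $\|v\|\le\rho\min\{d(p,s)+d(q,r),\ d(p,q)+d(s,r)\}$.

**Lemma 1.** *This condition holds with $\rho=2R+2$. In hyperbolic space $\mathbb H^m$ of curvature $-1$, with $m\ge2$, it requires $\rho\ge2R-1$.*

*Proof.* See Appendix D.

## III. Convergence with Larger Steps

**Theorem 1.** *Let $\mathcal M$ be a Hadamard manifold with curvature in $[-1,0]$.*

1. *Every positive $\epsilon<\tanh R/(2R)$ is safe.*
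2. *Suppose that $\mathcal M$ is a surface, or that its curvature is at most $-a^2$ for some $a\in(0,1]$. Then, for $R\ge R_0$, every positive*
$$
\epsilon\le\frac{\ln R-7\ln\ln R}{2R}
$$
*is safe. The constant $R_0$ is absolute in the first case and depends only on $a$ in the second.*

*Proof.* See Appendix A.

The first part follows from the usual comparison argument and is included for completeness. The second goes beyond the range that Hessian bounds provide. We show that a step can threaten to leave the ball only if it starts very close to a long chord. The step then follows this chord for a length of about $\ln R$, and needs a further length to return to the boundary.

## IV. Obstructions to Consensus

### A. Hyperbolic Space

**Theorem 2.** *There is an absolute constant $C_1$ such that the following holds for all large $R$. For some*

$$
\epsilon\le\frac{\ln R+\ln\ln R+C_1}{2R}
$$

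*and some network with three neighbors per agent, iteration (2) with $f^i=0$ has an orbit of period two on a circle of radius $R$ in $\mathbb H^2$. The team has diameter $2R$ at every iteration.*

*Proof.* See Appendix B.

Since $\mathbb H^2$ is totally geodesic in $\mathbb H^m$, Theorems 1 and 2 give

$$
\epsilon^*(\mathbb H^m,R)=\frac{\ln R+O(\ln\ln R)}{2R},\qquad m\ge2.
$$

By Lemma 1, this equals $(1+o(1))\ln\rho/\rho$ for the smallest admissible $\rho$.

### B. Three Agents in Three Dimensions

Without either hypothesis in the second part of Theorem 1, the logarithmic gain can disappear. The failure persists under perturbations of the initial state and of the objectives.

**Theorem 3.** *There are absolute constants $C_2,\epsilon_0,\eta>0$ with the following property. For every $\epsilon\in(0,\epsilon_0)$, there exist a smooth Hadamard 3-manifold with curvature in $[-1,0]$, a ball $B$ of radius $R=C_2/\epsilon$, and a nonempty open set $U\subset B^3$ such that the following holds.*

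*Let $A_{ij}=1/2$ for $i\ne j$, let the initial state lie in $U$, and suppose that Assumption 1 holds with $C\alpha_k\le\eta$ for all $k$. Then the projection in (2) is never active, and*

$$
d(x^i_k,x^j_k)\ge R/2\qquad\text{for all } k \text{ and all } i\ne j.
$$

*Proof.* See Appendix C.

The manifold consists of a thin slab with a warped region attached on each side. The slab flares outward in three places, and one agent sits above each flare. The geodesics from an agent to its two neighbors stay above the slab. The geodesic in their average direction crosses the flare and ends near the agent's mirror image below it. The next step brings the agent back.

For $\rho=2R+2$ and $R\ge2$, the step in Theorem 3 satisfies $\epsilon\le3C_2/\rho$. Hence (1) cannot be improved by more than a constant factor in the generality of [1]. Products with Euclidean space give unsafe steps of the same order in all higher dimensions.

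Three is the smallest possible team size for zero objectives. With two agents, each step multiplies their distance by $|1-4\epsilon A_{12}|$, which is less than one for $\epsilon<1/2$.

## V. Conclusions

On Hadamard manifolds, the consensus step size of [1] has the optimal worst-case order. On surfaces and under pinched negative curvature, it can be enlarged by a logarithmic factor whose leading constant is determined by hyperbolic space.

We have not optimized $R_0$ or $C_2$, and the manifold in Theorem 3 depends on $\epsilon$. The hyperbolic example uses about $e^R/(R\ln R)$ agents, and we do not claim that its orbit is stable. The hyperbolic threshold for teams of bounded size remains open, as does the best constant in dimension three.

## Appendix A: Proof of Theorem 1

In all appendices, $h=2\epsilon$, $L=\ln R$, and $\zeta(r)=r\coth r$. The map $\Psi$ is the consensus step in (2). We use three standard comparison facts for curvature in $[-1,0]$. First,

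$$
\|\operatorname{Log}_xy-\operatorname{Log}_xz\|\le d(y,z).\tag{3}
$$

Second, $I\preceq\operatorname{Hess}\frac12d^2(\cdot,z)\preceq\zeta(d(\cdot,z))I$. Third, unit-speed geodesics that leave a point at angle $\psi$ are at most $\psi\sinh t$ apart at time $t$. We also use [15, Lemma 5]:

$$
d^2(\operatorname{Exp}_xv,z)\le d^2(x,z)-2\langle v,\operatorname{Log}_xz\rangle+\zeta(d(x,z))\|v\|^2.\tag{4}
$$

Steps 1–4 prove the following lemma. Steps 5 and 6 deduce consensus and optimality from it.

**Lemma 2.** *Assume the hypotheses of either part of Theorem 1. Let $x$ and finitely many points $y_j$ lie in a closed ball $B'$ of radius $r\in(0,R]$. Let $V=\sum_jc_j\operatorname{Log}_xy_j$, where the $c_j$ are positive and sum to one. Then $\operatorname{Exp}_x(hV)$ is interior to $B'$, unless $x\in\partial B'$ and all $y_j=x$.*

**Step 1 (Reduction).** Let $o$ be the center of $B'$, and put

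$$
g=d(o,\cdot),\quad \delta=r-g(x),\quad v_j=\operatorname{Log}_xy_j,\quad d_j=\|v_j\|,\quad E=\sum_jc_jd_j^2.
$$

Combining (3), (4), and $\|V\|^2\le E$ gives

$$
g(\operatorname{Exp}_xhV)^2\le(1-h)g(x)^2+h\sum_jc_jg(y_j)^2-h\big(1-h\zeta(g(x))\big)E.\tag{5}
$$

This proves the lemma when $h\zeta(R)<1$, which covers the first part.

For the second part, assume $hR\le L-7\ln L$ with $R$ large. By (3),

$$
2\langle V,\operatorname{Log}_xo\rangle\ge E-2R\delta.\tag{6}
$$

In particular, $V$ points strictly inward if $x\in\partial B'$ and $E>0$. We may therefore assume $V\ne0$. The geodesic $\gamma(t)=\operatorname{Exp}_x(tV/\|V\|)$ leaves $B'$ at some time $s>0$, and is interior for $0<t<s$.

Suppose for contradiction that $s\le h\|V\|$. Since $\|V\|\le2R$ and $g$ is 1-Lipschitz,

$$
\delta\le s\le2L,\qquad r-g(\gamma(t))\le s-t\quad(0\le t\le s).\tag{7}
$$

Steps 2 and 3 show that there is a point $y\in B'$ such that

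$$
\|V\|\ge\frac R{3L^2},\qquad d(x,y)\ge\Big(1-\frac1L\Big)\|V\|,\qquad\angle(V,\operatorname{Log}_xy)\le\frac{L^3}R.\tag{8}
$$

**Step 2 (Surfaces).** Let $\varrho$ be the distance to the complete geodesic tangent to $\partial B'$ at $\gamma(s)$, on the half-plane containing $B'$. Riccati comparison gives $0\preceq\operatorname{Hess}\varrho\preceq\tanh\varrho\,(I-d\varrho^2)$. Hence $S=\sinh\varrho$ satisfies $0\preceq\operatorname{Hess}S\preceq SI$. Also $S(x)>0$, because the tangent geodesic meets $B'$ only at $\gamma(s)$.

Along the segment from $x$ to $y_j$, we have $S''\le S$ and $S\ge0$. It follows that

$$
dS(v_j)\ge-S(x)\zeta(d_j)\ge-S(x)(1+d_j).
$$

Convexity along $\gamma$ gives $0\ge S(x)+s\,dS(V)/\|V\|$. Thus $1\le h(1+\sqrt E)$, so $\sqrt E\ge R/L-1$. By (6) and (7), $\|V\|\ge R/(3L^2)$ and $(g\circ\gamma)'(0)<0$.

Convexity of $g$ now gives $g(\gamma(t))\ge g(x)$ for $t\le0$. Together with (7), this shows that $r-g\le s$ at every point of $B'$ on the complete geodesic $\gamma$.

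This geodesic separates the surface. Choose an open side that does not contain $o$. If $y_j$ lies on that side, the segment $[o,y_j]$ meets $\gamma$ at a point $z\in B'$, and $d(y_j,z)\le r-g(z)\le s$. By (3), the component $v_j^\perp$ normal to $V$ has size at most $s$. The normal components have weighted sum zero, so

$$
\sum_jc_j|v_j^\perp|\le2s.
$$

Put $\lambda=R/(2L^2)$, and let $v_j^\parallel$ be the signed component along $V$. Then

$$
\sum_jc_j\big(v_j^\parallel-\lambda|v_j^\perp|\big)\ge\|V\|-2\lambda s\ge(1-1/L)\|V\|.
$$

Some index $j$ attains at least this average. For that index, $d_j\ge(1-1/L)\|V\|$ and $\angle(V,v_j)\le1/\lambda$. This proves (8) with $y=y_j$.

**Step 3 (Pinched curvature).** Hessian comparison shows that $W=\cosh(ag)$ satisfies $a^2WI\preceq\operatorname{Hess}W\preceq WI$. Integrating the lower bound along the segment from $x$ to $y_j$ yields

$$
\cosh(ar)\ge W(x)\cosh(ad_j)+dW(v_j)\frac{\sinh(ad_j)}{ad_j}.\tag{9}
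$$

Let $\Gamma=\cosh(ar)-W(x)\ge0$. Then $dW(v_j)\le\Gamma-W(x)\,ad_j\tanh(ad_j/2)$. For $z\ge0$, the function $z^2/(2+z)$ is convex, increasing, and at most $z\tanh(z/2)$. Therefore

$$
dW(V)\le\Gamma-W(x)\frac{a^2\|V\|^2}{2+a\|V\|}.
$$

If $s\le1$, then $W\le3W(x)$ on $\gamma([0,s])$. With $\lambda=s/\|V\|\le h$, Taylor's formula gives

$$
\Gamma\le\lambda\,dW(V)+\tfrac32s^2W(x).
$$

The last two inequalities imply $a^2\le3h+3s/2$. For large $R$, we conclude that $s\ge a^2/3$, which also holds if $s>1$. Hence

$$
\|V\|\ge\frac{a^2R}{3L}\ge\frac R{3L^2}.\tag{10}
$$

In particular $x\ne o$, since otherwise $\|V\|\le r=\delta\le2L$.

Let $\xi$ be the unit vector at $x$ pointing to $o$, and let $\theta_j=\angle(v_j,\xi)$. Suppose that $d_j\ge\delta+2/a$. Since $\cosh(ar)\le e^{a\delta}W(x)$, inequality (9) gives

$$
\tanh(ag(x))\cos\theta_j\ge1-4e^{-a(d_j-\delta)}>0.
$$

Thus $\sin\theta_j\le3e^{-a(d_j-\delta)/2}$, and so $d_j\sin\theta_j\le3(\delta+1/a)$. The last bound is immediate for smaller $d_j$.

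The component of $V$ normal to $\xi$ is therefore at most $3(2L+1/a)$. Convexity of $g$ gives $\langle V,\xi\rangle\ge-\delta$. By (10), the angle between $V$ and $\xi$ must then be acute and of size $O_a(L^2/R)$.

Let $y$ be the far endpoint of the diameter through $x$. Then $d(x,y)=r+g(x)\ge\|V\|$, and (8) follows.

**Step 4 (Following the chord).** Let $\sigma$ be the unit-speed geodesic from $x$ to $y$, and let $\ell$ be its length. Put

$$
q=\frac{\|V\|}{2R}\in\Big[\frac1{6L^2},1\Big],\qquad t_0=L-6\ln L,\qquad t=\min\{s,t_0\}.
$$

Since $t\le h\|V\|\le\|V\|/L$, we have $\ell-t\ge(1-2/L)\|V\|$. Strong convexity of $g^2$ gives $g(\sigma(t))^2\le r^2-t(\ell-t)$. Hence

$$
r-g(\sigma(t))\ge tq(1-2/L).
$$

On the other hand,

$$
d(\gamma(t),\sigma(t))\le\frac{L^3}R\,te^{t_0}=\frac t{L^3}\le\frac{6tq}L.
$$

By (7), $s-t\ge tq(1-8/L)>0$. This forces $t=t_0$. Using $q\le1$, we obtain

$$
2qhR\ge s\ge t_0\big(1+q(1-8/L)\big)\ge2qt_0(1-4/L).
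$$

Thus $hR\ge L-6\ln L-4$, a contradiction for large $R$. Lemma 2 is proved.

**Step 5 (Consensus).** Let $\operatorname{rad}(\mathbf x)$ be the radius of the smallest ball containing the agents. By Lemma 2, $\Psi$ preserves $B^n$ and does not increase $\operatorname{rad}$.

Suppose that $\operatorname{rad}(\mathbf x)>0$, and fix this smallest ball. Interior agents remain interior under $\Psi$. As long as there are boundary agents, connectivity provides one with a neighbor at a different point, and that agent moves inside. Hence $\operatorname{rad}(\Psi^n\mathbf x)<\operatorname{rad}(\mathbf x)$.

Applying this inequality at a cluster point of an orbit shows that $\operatorname{rad}\circ\Psi^N$ decreases pointwise to zero. By Dini's theorem, the convergence is uniform on $B^n$.

Since $\Pi_B$ is nonexpansive, the iterates of (2) satisfy $d(\mathbf x_{k+1},\Psi\mathbf x_k)\le\sqrt nC\alpha_k$. Uniform continuity gives $d(\mathbf x_{k+N},\Psi^N\mathbf x_k)\to0$ for every fixed $N$. Therefore $\operatorname{rad}(\mathbf x_k)\to0$.

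**Step 6 (Optimality).** Define

$$
D_z(\mathbf x)=\sum_id^2(x^i,z),\qquad w=\min_z\sqrt{D_z},\qquad\Phi=\sum_{i,j}A_{ij}d^2(x^i,x^j).
$$

Connectivity and the triangle inequality give $cw^2\le\Phi\le4w^2$ for some $c=c(A)>0$. Inequality (5) holds with any center $z$. Summing it over the agents gives

$$
D_z(\Psi\mathbf x)\le D_z(\mathbf x)-h\Big(1-h\max_i\zeta(d(x^i,z))\Big)\Phi(\mathbf x).\tag{11}
$$

Write $w_k=w(\mathbf x_k)$ and choose $z$ to minimize $D_z(\mathbf x_k)$. Since $w_k\to0$ and $h<1$, there is $c'\in(0,1)$ such that $w(\Psi\mathbf x_k)\le(1-c')w_k$ for large $k$. The function $w$ is 1-Lipschitz, so

$$
w_{k+1}\le(1-c')w_k+\sqrt nC\alpha_k.
$$

Hence $\sum w_k^2<\infty$.

Now let $z$ maximize $f=\sum_if^i$ on $B$. Inequalities (4) and (11), together with concavity and the gradient bound, give

$$
D_z(\mathbf x_{k+1})\le D_z(\mathbf x_k)-2\alpha_k\big(f(z)-f(\tilde x_k^1)\big)+O(w_k^2+\alpha_kw_k+\alpha_k^2).
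$$

The error terms are summable. Thus $D_z(\mathbf x_k)$ converges for every maximizer $z$, and $\sum_k\alpha_k(f(z)-f(\tilde x_k^1))<\infty$.

Since $\sum\alpha_k=\infty$, a subsequence of $\tilde x_k^1$ tends to a maximizer $z^*$. By Step 5, $D_{z^*}(\mathbf x_k)\to0$ along that subsequence, and hence along the whole sequence. ∎

## Appendix B: Proof of Theorem 2

Let $X(\theta)$ be the point of polar angle $\theta$ on a circle of radius $R$ in $\mathbb H^2$. Consider a chord with central angle $\Delta$. Its length $d$ and its angle $\psi$ with the inward radius satisfy

$$
\sinh\frac d2=\sinh R\,\sin\frac\Delta2,\qquad\sin\psi=\frac{\cos(\Delta/2)}{\cosh(d/2)}.\tag{12}
$$

Let $N$ be the least multiple of four with $N\ge e^R/(RL)$, and let $\Theta=2\pi/N$. Let $\omega$ be the central angle of a chord of length $2$, so that $\omega=O(e^{-R})=o(\Theta)$. Define two states by

$$
x^i_\pm=X\Big(i\Theta\pm(-1)^i\,\frac{\Theta+\omega}2\Big),\qquad i\in\mathbb Z/N\mathbb Z.
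$$

Connect agent $i$ to agents $i-1$, $i+1$, and $i+N/2$.

In either state, every agent sees the same configuration up to reflection. One neighbor is antipodal. The other two lie at angular offsets $\omega$ and $2\Theta+\omega$, on the same side. The agent's own position in the other state lies on that side too, at offset $\Theta+\omega$. Call the logarithms of these four points $v_0,v_1,v_2,v$, respectively.

By (12), the length $s=\|v\|$ satisfies

$$
\sinh(s/2)=(\pi/2+o(1))RL,\qquad s=2L+2\ln L+O(1).
$$

Also $\|v_2\|=s+O(1)$. The tangential components of $v$ and $v_2$ are positive and $O(1/R)$. The tangential component of $v_1$ tends to $2/\cosh1$. The vector $v_0$ is radial and has length $2R$.

We solve $v=\lambda(v_1+v_2)+\mu v_0$. The tangential equation gives $0<\lambda=O(1/R)$. The radial equation then gives $2R\mu=s+o(1)>0$. Set

$$
h=2\lambda+\mu=\frac{L+\ln L+O(1)}R,\qquad A_{i,i\pm1}=\frac\lambda h,\qquad A_{i,i+N/2}=\frac\mu h.
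$$

The matrix $A$ is symmetric and row-stochastic, and its graph is connected. With $\epsilon=h/2$, the map $\Psi$ exchanges $\mathbf x_+$ and $\mathbf x_-$. ∎

## Appendix C: Proof of Theorem 3

We first build a manifold depending on a length $D\ge1$ and an angle $\beta_*\le\pi/6$ with $\sin\beta_*\ge0.45$. We then compute the limiting update as $D\to\infty$ and choose $\beta_*$ so that it has an attracting fixed point. Finally, we construct a trapping region for finite $D$.

**Step 1 (The manifold).** We use the following operation to *open a corner* $Z$ of angle $\theta<\pi$ in a flat region. Choose points $E_\pm$ on its two sides at equal distance from $Z$. Let the perpendiculars to the sides at $E_\pm$ meet at $Q$. Remove the quadrilateral $ZE_+QE_-$, and glue the end of a flat half-strip of width $2|QE_+|$ along the broken line $E_+QE_-$.

The two sides now continue as geodesics along the half-strip. The only singular point is $Q$, where the total angle is $2\pi+\theta$. Near $Q$, the metric is $dr^2+(kr)^2d\vartheta^2$ with $k>1$. We smooth it in a small disk by replacing $kr$ with a convex profile that is linear of slope one near its zero. The result has nonpositive curvature and keeps the mirror symmetry.

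We apply this operation in two places.

- Open all three corners of an equilateral triangle of inradius $1$, changing the triangle only within distance $1/2$ of its corners. Scale the result by $D$ and call it $P_0$. Its boundary consists of three complete geodesics.
- Open the corner of an infinite sector of angle $\pi-2\beta_*$, with $|ZE_\pm|=1$ and smoothing radius $1/2$. Truncate the half-strip at length $1$ and call the result $\Sigma$. Its boundary consists of an end segment of length $2\cot\beta_*$ and two geodesic rays.

Since $|ZQ|=1/\sin\beta_*$, the sector is unchanged at distances greater than $3$ from $Z$. Let $t$ be arc length along either ray of $\Sigma$, measured from the end segment. For $t\ge1$, it equals the distance to $Z$ in the original sector.

Form a slab from $P_0\times[-\cot\beta_*,\cot\beta_*]$ by attaching a copy of $\Sigma\times\mathbb R$ to each of its three side walls, along the end segment times $\mathbb R$. Each of the two faces of the slab is a copy of the surface $P$ obtained by attaching three flat half-planes to $P_0$. This surface is Hadamard, and the open disk of radius $3D/2$ about its center is Euclidean.

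Fix a smooth convex function $F$ such that $F=1$ on $(-\infty,0]$, $F'>0$ on $(0,\infty)$, and $F(u)=u$ for $u\ge2$. A mollification of $\max\{1,u\}$ has these properties. To the two faces, attach

$$
O_\pm=P\times[0,\infty)\quad\text{with metric}\quad du^2+F(u)^2g_P.
$$

All gluings are smooth, because the pieces of the slab have product collars and $F$ extends smoothly by $1$. The resulting manifold is complete and simply connected. In $O_\pm$, the warped-product formula [12] expresses each sectional curvature as a convex combination of $-F''/F$ and $(K_P-F'^2)/F^2$. In the slab, each piece is the product of a nonpositively curved surface with a line or an interval. All curvatures therefore lie in $[-K_0,0]$, with $K_0$ independent of $D$.

Let $n_1,n_2,n_3$ be the outward unit normals of the triangle, and let $\tau_i$ be $n_i$ rotated by $\pi/2$. For agent $i$, use coordinates $(t,y,u)$ on $O_\pm$, with base point

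$$
p=(D+t)n_i+y\tau_i.
$$

Let $\mathcal N_i$ consist of the $i$th copy of $\Sigma\times\mathbb R$ and the parts of $O_\pm$ over its faces. Its geometry does not depend on $D$. Translations and reflections in $y$ are isometries of $\mathcal N_i$, as is the reflection that exchanges the two faces.

**Step 2 (Distant neighbors).** Consider points $(p,u)$ and $(p',u')$ in the same region $O_\pm$. Assume that $p,p'$ lie in the Euclidean disk, that $u,u'$ lie in a fixed compact subset of $(0,\infty)$, and that $r=|p'-p|\to\infty$.

The region $O_\pm$ is convex, since its boundary is complete and totally geodesic. The connecting geodesic thus stays in it and projects to the segment $pp'$. Its length $\ell$ satisfies $r\le\ell\le r+u+u'$. At unit speed, it obeys

$$
F^2|\dot p|=k,\qquad\dot u^2=1-k^2/F^2,\qquad\ddot u=k^2F'/F^3\ge0,
$$

for a constant $k$.

Since $F\ge k$ along the geodesic, $|\dot p|\le1/k$, and so $k\le\ell/r$. If $k<1$, then $|u-u'|\ge\ell\sqrt{1-k^2}$. Hence $k\to1$. The height is convex along the geodesic and bounded at its endpoint, so $\dot u(0)<0$ for large $r$. The components of $\xi=\operatorname{Log}_{(p,u)}(p',u')$ therefore satisfy, uniformly,

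$$
F(u)^2\xi_p=p'-p+o(r),\qquad\xi_u=-r\sqrt{1-F(u)^{-2}}+o(r).\tag{13}
$$

Set $D=T/(\sqrt3h)$, where the constant $T$ is chosen below. Suppose that all three agents lie on the same side of the slab. Let $(t_i,u_i)$ range over a fixed compact subset of $(0,\infty)^2$, and let $|y_i|\le\delta D$ with $\delta\le1/4$. By (13), the step vector of agent $i$ is $v(u_i)+O(\delta)+o(1)$ as $D\to\infty$, where

$$
v(u)=-T\Big(\frac{\sqrt3}{2F(u)^2}\,\partial_t+\sqrt{1-F(u)^{-2}}\;\partial_u\Big).\tag{14}
$$

**Step 3 (The limiting map).** The geodesic with initial velocity (14) has constant $y$ and length $T\sigma(u)$. It approaches the face at angle $\beta(u)$, where

$$
\sigma(u)=\sqrt{1-\frac1{4F(u)^2}},\qquad\cos\beta(u)=\frac{\sqrt3}{2\sigma(u)}.
$$

As $u\to\infty$, the angle $\beta(u)$ increases to $\pi/6$, and $0<\beta'(u)=O(u^{-3})$. Choose a large $u_*$ and set $\beta_*=\beta(u_*)$.

Consider any geodesic of constant $y$ that meets the face at angle $\beta$. Between heights $0$ and $u$, its length and horizontal displacement are

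$$
\Lambda(u,\beta)=\int_0^u\frac{dz}{\sqrt{1-F(z)^{-2}\cos^2\beta}},\qquad
X(u,\beta)=\int_0^u\frac{F(z)^{-2}\cos\beta\;dz}{\sqrt{1-F(z)^{-2}\cos^2\beta}}.
$$

The step from $(t,u)$ enters the slab at coordinate $q=t-X(u,\beta(u))$. We use $(q,u)$ as coordinates near $(8,u_*)$. At that point, the chord across the sector has distance $8\sin\beta_*>3$ from $Z$, so all nearby chords lie in the flat part of $\Sigma$.

The triangle formed by $Z$ and the chord has angles $\pi-2\beta_*$, $\beta=\beta(u)$, and $\hat\beta=2\beta_*-\beta$. By the law of sines, the chord has length $q\sin2\beta_*/\sin\hat\beta$ and ends at coordinate $q\sin\beta/\sin\hat\beta$. The geodesic then leaves the opposite face at angle $\hat\beta$, with $t$ increasing. Identifying the two sides by reflection, the limiting update $G(q,u)=(\hat q,\hat u)$ is given by

$$
\begin{aligned}
\Lambda(\hat u,\hat\beta)&=T\sigma(u)-\Lambda(u,\beta)-q\frac{\sin2\beta_*}{\sin\hat\beta},\\
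\hat q&=q\frac{\sin\beta}{\sin\hat\beta}+X(\hat u,\hat\beta)-X(\hat u,\beta(\hat u)).
\end{aligned}\tag{15}
$$

Choose $T$ so that

$$
T\sigma(u_*)=S:=2\Lambda(u_*,\beta_*)+16\cos\beta_*.
$$

Then $(8,u_*)$ is a fixed point of $G$. With all derivatives evaluated there, define

$$
b=\beta'(u_*),\qquad\chi=-X_\beta,\qquad\nu=16\cot\beta_*,
$$

$$
\kappa=\frac{2\cos\beta_*}{\Lambda_u},\qquad\mu=\frac{S\tan\beta_*-16\cos\beta_*\cot\beta_*}{\Lambda_u}.
$$

The numbers $b,\chi,\nu,\kappa$ are positive. Differentiate (15), using $\sigma'=\sigma b\tan\beta_*$. The terms containing $\Lambda_\beta$ cancel, leaving

$$
d\hat u=-\kappa\,dq+(-1+\mu b)\,du,\qquad d\hat q=dq+\nu b\,du+\chi b\,(du+d\hat u).
$$

The Jacobian of $G$ is therefore

$$
J=\begin{pmatrix}1-\chi\kappa b&\nu b+\chi\mu b^2\\-\kappa&-1+\mu b\end{pmatrix}.
$$

It satisfies

$$
\begin{aligned}
\det J&=-1+(\mu+\chi\kappa+\kappa\nu)b,\\
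1-\operatorname{tr}J+\det J&=(2\chi+\nu)\kappa b>0,\\
1+\operatorname{tr}J+\det J&=2Sb\tan\beta_*/\Lambda_u>0.
\end{aligned}
$$

As $u_*\to\infty$, the numbers $\chi,\kappa,\nu$ stay bounded, while $\mu=O(u_*)$ and $b=O(u_*^{-3})$. Fix $u_*$ so large that $\det J<1$. We then have $|\operatorname{tr}J|<1+\det J<2$, so both eigenvalues lie in the open unit disk. This choice fixes $\beta_*$, $T$, and $K_0$ as absolute constants.

**Step 4 (The trapping region).** Return to the coordinates $(t,u)$. By Step 3, there is a small closed elliptical disk $\mathcal E$ about the fixed point such that $G(\mathcal E)\subset\operatorname{int}\mathcal E$. We may assume $|u-u_*|<1/2$ on $\mathcal E$. Let $\mathcal K_\pm$ be the set of states in which all three agents lie in $O_\pm$ and

$$
(t_i,u_i)\in\mathcal E,\qquad|y_i|\le\delta D.
$$

Modulo translation in $y$, the limiting geodesics from $\mathcal E$ form a compact family in the interior of the fixed space $\mathcal N_i$. By (14) and continuous dependence on initial velocity, we can fix a small $\delta\le1/4$ such that the following holds for all large $D$. From any state in $\mathcal K_\pm$, the step of agent $i$ stays in $\mathcal N_i$ below height $u_*+1$ and ends in $O_\mp$. Its new coordinates $(t,u)$ lie in a fixed compact subset of $\operatorname{int}\mathcal E$.

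It remains to control $y_i$. The field $\partial_y$ is Killing on $\mathcal N_i$, so its inner product $m_i$ with the velocity is constant along the step. Let $j,l$ be the other two agents. We have $\langle n_j+n_l,\tau_i\rangle=0$ and $\langle\tau_j,\tau_i\rangle=\langle\tau_l,\tau_i\rangle=-1/2$. Thus (13) gives

$$
m_i=-h\Big(y_i+\frac{y_j+y_l}4\Big)+o(1).
$$

Along the step, $\dot y=m_i/\|\partial_y\|^2$ and $1\le\|\partial_y\|\le F_1:=F(u_*+1)$. Hence $\hat y_i=y_i+\theta m_i$ for some $\theta\in[F_1^{-2},1]$, and

$$
|\hat y_i|\le(1-\theta h)\delta D+\frac{\theta h\delta D}2+o(1)\le\delta D-\frac{\delta T}{2\sqrt3F_1^2}+o(1).
$$

All three coordinates therefore have a positive margin that does not depend on $D$. Since $F\ge1$, a short displacement changes each coordinate by at most its length. Consequently, there is an absolute $\eta_1>0$ such that $\Psi$, followed by any displacement of each agent by at most $\eta_1$, maps $\mathcal K_\pm$ into $\mathcal K_\mp$.

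For large $D$, these states lie inside the ball of radius $2D$ about the center of the slab. Their pairwise distances are at least $|p_i-p_j|\ge D$.

Finally, multiply all lengths by $\sqrt{K_0}$. The curvature now lies in $[-1,0]$, and $\Psi$ is unchanged. The theorem follows with

$$
U=\operatorname{int}\mathcal K_+,\qquad\eta=\sqrt{K_0}\,\eta_1,\qquad R=2\sqrt{K_0}\,D=\frac{T\sqrt{K_0/3}}\epsilon.\qquad∎
$$

## Appendix D: Proof of Lemma 1

The covariant derivative of $x\mapsto\operatorname{Log}_xr$ is $-\operatorname{Hess}\frac12d^2(\cdot,r)$. On $B$, this gives

$$
\|\operatorname{Log}_pr-\mathcal T_s^p\operatorname{Log}_sr\|\le\zeta(2R)\,d(p,s).
$$

Add and subtract $\operatorname{Log}_pr$ in the definition of $v$. By (3),

$$
\|v\|\le2d(q,r)+(1+\zeta(2R))\,d(p,s).
$$

Exchanging $q$ and $s$ only changes the sign of $v$. Since $\zeta(2R)\le2R+1$, the value $\rho=2R+2$ is admissible.

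In $\mathbb H^m$, take $p\in\partial B$, take $q=r$ antipodal to it, and let $s\to p$ along $\partial B$. Then $\|v\|/d(p,s)\to\zeta(2R)-1\ge2R-1$. ∎
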